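# A Sharp Computational Threshold for Joint Empirical Coordination of Source and Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder that knows an i.i.d. source in advance and a strictly causal decoder, linked by a noisy memoryless channel, can coordinate on a target distribution exactly when a single-letter information constraint holds. The achievable targets form a convex set, but the constraint involves an auxiliary random variable. An explicit outer bound is obtained by revealing the past source symbols to the decoder. We determine how far this feedforward bound can be improved in the worst case over finite alphabets. Feedforward at most doubles the optimum of a non-negative utility, and an explicit example shows that the factor two is exact. Unless NP has subexponential-time algorithms, no bound computable in quasi-polynomial time has a smaller constant factor. Achievable targets can be told apart in polynomial time from targets at variational distance at least $\delta$ from the achievable set when $\delta>1/2$. Under the same hypothesis, this is impossible when $\delta<1/2$. Exact achievability is NP-hard. For causal or non-causal decoding, again under that hypothesis, no constant-factor approximation of the optimal utility is possible in quasi-polynomial time.

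## I. Introduction

Two devices that pursue a common objective do not always have a dedicated communication link. The actions of the better informed device then serve two purposes: they contribute to the current utility, and they tell the other device what to do next. Le Treust [1] studied this tension for an i.i.d. source, a non-causal encoder, a memoryless channel and a strictly causal decoder. He characterized the achievable empirical distributions by a single-letter information constraint, and he proved that maximizing a utility over them is a convex problem.

The constraint contains a maximum over an auxiliary random variable. Even for the binary game of [1, Sec. IV-B], it is replaced by explicit bounds. The outer bound is the constraint for *source feedforward*, in which the decoder also sees the past source symbols. We examine this replacement in two steps. First, we ask how much the feedforward bound can lose. Second, we ask whether any efficiently computable bound loses less. Convexity might suggest that the loss can be removed altogether.

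Empirical coordination over noiseless networks was developed in [2]. Coordination through actions was solved in [3] for a perfect channel, and in [4] for a perfect channel without observation of the past source symbols. The two problems have the same solution. Noisy channels were treated in [1], [5], [6]. The feedforward constraint is due to [5], and the constraint without feedforward is of Gel'fand–Pinsker type [7]. To our knowledge, neither the worst-case gap between the two constraints nor the complexity of the second one has been determined.

Other single-letter formulas are known to be hard to evaluate. NP-hardness was proved in [8] for the capacity region of the multiple access channel, in [9] for Wyner's common information, and in [10] for the information bottleneck and the privacy funnel. In these results, the accuracy that is shown to be hard tends to zero as the alphabets grow. A sharp approximation threshold, equal to $1-1/e$, is known for the one-shot success probability of channel coding [11].

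In this paper, we obtain a sharp threshold for the asymptotic coordination problem of [1]. The feedforward bound loses exactly a factor two in the worst case. If NP has no subexponential-time algorithms, no efficient method improves on this factor. The main difficulty is that the channel does not depend on the source, so the encoder always has access to the full capacity. We build instances in which the encoder can use almost all of this capacity while taking the right action if a given graph is 3-colourable, and almost none of it if the graph is far from 3-colourable.

Sec. II gives the model and the computational problem. Sec. III states the threshold, the NP-hardness of exact achievability and the gap due to feedforward. Sec. IV treats utility maximization, Sec. V treats causal and non-causal decoding, and Sec. VI concludes. The proofs are in App. A–F.

## II. System model

All alphabets are finite and logarithms are in base two. The source $U$ is i.i.d. with distribution $\mathcal P_U$. The channel $\mathcal T(y|x)$ is memoryless and has capacity $\mathsf C$. The variational distance $\|\cdot\|_{\sf tv}$ is half the $\ell_1$ distance, and $[R]=\{1,\dots,R\}$.

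**Definition II.1.** A code of length $n$ has an encoder $X^n=f(U^n)$ and a decoder. The decoder is *strictly causal* if $V_i=g_i(Y^{i-1})$, *causal* if $V_i=g_i(Y^i)$, and *non-causal* if $V_i=g_i(Y^n)$. A distribution $\mathcal Q(u,x,y,v)$ is *achievable* if, for some sequence of codes, the empirical distribution of $(U^n,X^n,Y^n,V^n)$ converges to $\mathcal Q$ in probability.

The decoder is strictly causal except in Sec. V and App. F. In that setting, a *target* is a distribution of the form
$$\mathcal Q(u,x,y,v)=\mathcal P_U(u)\,\mathcal Q(x,v|u)\,\mathcal T(y|x).$$

**Theorem II.2** ([1, Theorems III.1 and IV.4]). *A distribution is achievable if and only if it is a target and there is a finite-valued random variable $W$, with Markov chain $Y-X-(U,V,W)$, such that*
$$I(W;Y|V)-I(U;V,W)\ge0. \tag{1}$$
*The maximum of the left side over $W$ is concave in the target. The set $\mathcal A$ of achievable targets is convex and compact.*

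We write $\mathcal A_{\sf f}$ for the set of targets that satisfy the feedforward constraint [5], [1, Sec. III-C]:
$$I(X;Y|U,V)-I(U;V)\ge0. \tag{2}$$
Replacing $Y$ by $(U,Y)$ in (1) and using the Markov chain gives $\mathcal A\subset\mathcal A_{\sf f}$. We put
$$\operatorname{dist}(\mathcal Q,\mathcal A)=\min_{\mathcal Q'\in\mathcal A}\|\mathcal Q-\mathcal Q'\|_{\sf tv}.$$

**Definition II.3.** Fix $\delta\in(0,1)$. An input of the problem $\mathrm{GAP}(\delta)$ consists of the alphabets and of $\mathcal P_U$, $\mathcal T$ and a target $\mathcal Q$, written as full tables of rational numbers. It is promised that either $\mathcal Q\in\mathcal A$ or $\operatorname{dist}(\mathcal Q,\mathcal A)\ge\delta$. The task is to decide which holds.

Algorithms are deterministic. On inputs of length $N$, *quasi-polynomial time* means time $2^{(\log N)^{O(1)}}$, which includes polynomial time. Some results assume
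$$\mathrm{NP}\not\subset\bigcap_{a>0}\mathrm{DTIME}\big(2^{N^a}\big). \tag{H}$$
This standard hypothesis implies $\mathrm P\ne\mathrm{NP}$ and is implied by the exponential time hypothesis.

## III. Main results

### A. The threshold for recognizing achievable distributions

**Theorem III.1 (Strictly causal decoding).**

1. *For every $\delta>1/2$, the problem $\mathrm{GAP}(\delta)$ is solved in polynomial time by evaluating (2) to a fixed accuracy.*
2. *Assume (H). For every $\delta<1/2$, no quasi-polynomial-time algorithm solves $\mathrm{GAP}(\delta)$, even for targets in $\mathcal A_{\sf f}$.*

Part 1 is proved in App. A and part 2 in App. C–E.

*Proof ideas:*

- For part 1, the devices communicate at capacity during half of the stages and coordinate during the other half. Such alternation appears in [5, Fig. 1].
- For part 2, the source selects a local test, and the encoder must play a view that passes it. The channel picks one label of the view and adds a random hash of it to the encoder's message. If the views come from one global labelling, this interference can be removed. Otherwise it hides the message.
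- The encoder can also signal through the position of the label. To make this negligible, we need tests that cannot be passed even with a list of labels whose size is an arbitrarily large power of the number of positions. We obtain them by labelling points with truncated Taylor expansions of a polynomial.
- The target must be written down without knowing a colouring of the graph. We therefore make the distribution of each view independent of the colouring, as in a zero-knowledge proof.

**Remark III.2 (Strict inequality).** The difficulty is not caused by equality in (1). Part 2 still holds if the achievable inputs are promised to satisfy (1) strictly. See App. E.

### B. Exact achievability

The exact problem is hard under the weaker hypothesis $\mathrm P\neq\mathrm{NP}$.

**Theorem III.3.** *Deciding whether $\mathcal Q\in\mathcal A$ is NP-hard, even if the decoder has three actions.*

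The proof, in App. B, is a simple form of the reduction used for Theorem III.1.

### C. The value of source feedforward

For a perfect channel, $\mathcal A=\mathcal A_{\sf f}$ by [3], [4]. The next result gives the largest possible gap for noisy channels. It needs no complexity hypothesis.

**Theorem III.4 (Source feedforward).** *Every $\mathcal Q\in\mathcal A_{\sf f}$ satisfies $\operatorname{dist}(\mathcal Q,\mathcal A)\le1/2$. For every $k\geq 1$, the target of Example III.5 belongs to $\mathcal A_{\sf f}$ and satisfies*
$$\operatorname{dist}(\mathcal Q,\mathcal A)\ge\frac12-\frac3{2k}.$$

The proof is completed in App. E.

**Example III.5 (Hashed interference).** The source $U=(S,K)$ is uniform on $\mathbb F_2^{2k}\times\mathbb F_2^k$. The input $X=(S',B)$ lies in the same space, and $V\in\mathbb F_2^k$. The channel draws a uniform binary $k\times2k$ matrix $G$ and outputs
$$Y=(G,\;B+GS').$$
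Under the target, $S'=S$, $V=K$, and $B$ is uniform and independent of $U$.

With feedforward, the decoder subtracts $G_iS_i$ after stage $i$, so $B_i$ can carry $K_{i+1}$. Without feedforward, the decoder does not know $S_i$ and the encoder does not know $G_i$. This obstruction is familiar from dirty-paper coding with several possible interferences [12].

## IV. The convex optimization problem

Let $\Phi(u,x,y,v)$ be a utility function, also given as a table. Define
$$\Phi^\star=\max_{\mathcal Q\in\mathcal A}\mathbb E_{\mathcal Q}[\Phi],\qquad \Phi_{\sf f}=\max_{\mathcal Q\in\mathcal A_{\sf f}}\mathbb E_{\mathcal Q}[\Phi].$$
By [1, Theorem IV.2], $\Phi^\star$ is the best long-run utility of a strictly causal code.

**Theorem IV.1 (Optimal utility).**

1. *If $\Phi\ge0$, then $\Phi_{\sf f}/2\le\Phi^\star\le\Phi_{\sf f}$.*
2. *In Example III.5 with $\Phi=\mathbb 1(S'=S,\,V=K)$, we have $\Phi_{\sf f}=1$ and $\Phi^\star\le\frac12+\frac3{2k}$.*
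3. *Assume (H) and fix $\varepsilon\in(0,1/2)$. No quasi-polynomial-time algorithm distinguishes $\Phi^\star=1$ from $\Phi^\star\le\frac12+\varepsilon$, even if $\Phi$ takes values in $\{0,1\}$ and $\Phi_{\sf f}=1$.*

The proof is completed in App. E.

**Corollary IV.2.** *Assume (H) and fix $1\le r<2$. No quantity $\overline\Phi$ computable in quasi-polynomial time satisfies $\Phi^\star\le\overline\Phi\le r\,\Phi^\star$ for all sources, channels and non-negative utilities.*

*Proof.* Choose $\varepsilon>0$ with $r(1/2+\varepsilon)<1$. Comparing $\overline\Phi$ with $1$ would contradict part 3. ∎

## V. Causal decoding

A causal decoder can react to the current channel output. The guarantee given by time sharing is then lost. The next theorem also covers non-causal decoding, and it uses no characterization of the achievable set.

**Theorem V.1 (Causal and non-causal decoding).** *Assume (H) and fix $\varepsilon\in(0,1)$. The input consists of a source, a channel, a joint distribution $\mathcal Q$ and a $\{0,1\}$-valued utility with $\mathbb E_{\mathcal Q}[\Phi]=1$. No quasi-polynomial-time algorithm distinguishes the following cases.*

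1. *$\mathcal Q$ is achievable with a causal decoder.*
2. *Every code of every length, even with a non-causal decoder, satisfies*
$$\mathbb E\Big[\frac1n\sum_{i=1}^n\Phi(U_i,X_i,Y_i,V_i)\Big]\le\varepsilon.$$

The proof is in App. F. In the second case, $\mathcal Q$ is at distance at least $1-\varepsilon$ from every achievable distribution. Thus the threshold $1/2$ of Theorem III.1 becomes $1$ for both kinds of decoder.

## VI. Conclusion

For strictly causal decoding, the feedforward constraint describes the achievable set up to variational distance $1/2$, and the optimum of a non-negative utility up to a factor two. Both constants are exact, and under (H) no efficiently computable description improves them. For causal and non-causal decoding, (H) excludes every constant factor. These are worst-case statements in which the alphabets grow. We have not settled the case $\delta=1/2$ of Theorem III.1, nor whether (H) can be replaced by $\mathrm P\ne\mathrm{NP}$ in the results with a constant gap.

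## Appendix A. Time sharing and part 1 of Theorem III.1

Let $\mathcal Q^\circ$ be the target in which $V$ is constant and $X$ is capacity-achieving and independent of $U$.

**Lemma 1.** *Let $\mathcal Q$ be a target and let $\lambda\in[0,1]$ satisfy $\lambda I_{\mathcal Q}(U;V)\le(1-\lambda)\mathsf C$. Then $\lambda\mathcal Q+(1-\lambda)\mathcal Q^\circ\in\mathcal A$. In particular, $\operatorname{dist}(\mathcal Q,\mathcal A)\le1-\lambda$.*

*Proof.* Let $E$ be a bit independent of $U$, with $\mathbb P(E=0)=\lambda$. If $E=0$, use $\mathcal Q$ and set $W=0$. If $E=1$, use $\mathcal Q^\circ$ and set $W=(1,X)$. Since $E$ is a function of $W$,
$$I(W;Y|V)\ge I(W;Y|V,E)=(1-\lambda)\mathsf C,$$
$$I(U;V,W)=I(U;V,W|E)=\lambda I_{\mathcal Q}(U;V).$$
Hence (1) holds. ∎

Fix $\delta>1/2$. Choose a rational $\kappa\in(0,1/16)$ with $1/(2-2\sqrt\kappa)<\delta$. The algorithm computes the left side of (2) with error at most $\kappa$, and accepts if the result is at least $-\kappa$. It runs in polynomial time and accepts every $\mathcal Q\in\mathcal A$.

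Suppose that it accepts $\mathcal Q$, and put $\iota=I(U;V)$. Then $\mathsf C\ge I(X;Y|U,V)\ge\iota-2\kappa$.

- If $\iota\ge\sqrt\kappa$, Lemma 1 with $\lambda=\mathsf C/(\mathsf C+\iota)$ gives
$$\operatorname{dist}(\mathcal Q,\mathcal A)\le\frac{\iota}{2\iota-2\kappa}\le\frac1{2-2\sqrt\kappa}<\delta.$$
- If $\iota<\sqrt\kappa$, consider $\mathcal P_U(u)\mathcal Q(v)\mathcal Q(x|u,v)\mathcal T(y|x)$, where undefined conditional distributions are chosen arbitrarily. This target satisfies (1) with constant $W$. By Pinsker's inequality, its distance from $\mathcal Q$ is at most $\kappa^{1/4}<\delta$.

So every target at distance at least $\delta$ from $\mathcal A$ is rejected. ∎

## Appendix B. Proof of Theorem III.3

We reduce from 3-colourability of a connected graph with at least one edge.

The source is $U=(S,K)$, where $S$ is a uniform edge and $K$ is an independent uniform element of $\{0,1,2\}$. An input $X=(S',A)$ is an edge together with a proper 3-colouring of its two endpoints. The channel draws a uniform endpoint $Z$ of $S'$ and outputs $Y=(Z,A(Z))$. Under the target, $S'=S$, $V=K$, and $A$ is uniform among its six values given $U$.

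Take any $W$ as in Theorem II.2 and put $\Theta=(V,W)$. Then
$$I(W;Y|V)=I(\Theta;Z)+\log3-H(A(Z)|Z,\Theta), \tag{3}$$
$$I(U;V,W)=\log3+I(\Theta;S). \tag{4}$$
Equation (3) holds because $V$ is independent of $Y$ and $A(Z)$ is uniform given $Z$. Equation (4) holds because $V=K$ is independent of $S$. By the Markov chain $Z-S-\Theta$, the left side of (1) equals
$$-I(\Theta;S|Z)-H(A(Z)|Z,\Theta). \tag{5}$$

If the graph has a proper colouring $\chi$, let $W$ be a uniform permutation of the colours, independent of $U$. Let $A$ be the restriction of $W\circ\chi$ to $S$. This produces the target, and both terms of (5) vanish.

Conversely, suppose that both terms vanish. The first term and the Markov chain give $\mathbb P(\theta|s)=\mathbb P(\theta|z)$ whenever $z$ is an endpoint of $s$. Since the graph is connected, $\Theta$ is independent of $S$.

Fix a value $\theta$ of positive probability. The second term gives a function $\chi$ with $A(Z)=\chi(Z)$ almost surely given $\theta$. Every edge has positive probability given $\theta$, and both of its endpoints have positive probability given $(S,A,\Theta)$. Hence $\chi$ agrees on every edge with a proper colouring of that edge, and the graph is 3-colourable. ∎

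## Appendix C. From constraint systems to coordination

A *constraint system* over $\mathbb F_q$ has finite sets $\mathcal S$ of *tests* and $\mathcal Z$ of *positions*, and a finite $\mathbb F_q$-vector space $\Lambda$ of *labels*. Each test $s$ has a non-empty set $\mathcal Z_s\subset\mathcal Z$ and a non-empty set $\mathsf A_s$ of maps $\mathcal Z_s\to\Lambda$, called its *views*. Let $M=q^k$ with $k\ge1$, and let $\eta\ge0$.

- The system is *realizable* if there is a random map $F:\mathcal Z\to\Lambda$ whose restriction to $\mathcal Z_s$ is uniform on $\mathsf A_s$ for every $s$.
- A set $L\subset\Lambda$ *captures* $s$ if some $a\in\mathsf A_s$ has $a(z)\in L$ for more than $\eta|\mathcal Z_s|$ positions $z$.
- The system is *$(M,\eta)$-scattered* if every set of at most $M$ labels captures at most a fraction $1/M$ of the tests.

We attach the following coordination problem to the system.

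- *Source.* $U=(S,K)$ is uniform on $\mathcal S\times\mathbb F_q^k$.
- *Actions.* $X=(S',A,B)$ with $S'\in\mathcal S$, $A\in\mathsf A_{S'}$ and $B\in\mathbb F_q^k$. The decoder plays $V\in\mathbb F_q^k$.
- *Channel.* It draws independently a uniform $Z\in\mathcal Z_{S'}$ and a uniform linear map $G:\Lambda\to\mathbb F_q^k$. With $J=A(Z)$ and $Y_0=B+GJ$, the output is $Y=(Z,G,Y_0)$.
- *Target $\mathcal Q$.* We have $S'=S$ and $V=K$. Given $U$, the pair $(A,B)$ is uniform on $\mathsf A_S\times\mathbb F_q^k$.
- *Utility.* $\Phi=\mathbb 1(S'=S,\,V=K)$.

**Lemma 2.**

1. *$\mathcal Q\in\mathcal A_{\sf f}$ and $\mathbb E_{\mathcal Q}[\Phi]=1$.*
2. *If the system is realizable, then $\mathcal Q\in\mathcal A$.*
3. *If the system is $(M,\eta)$-scattered, then*
$$1-\operatorname{dist}(\mathcal Q,\mathcal A)\le\Phi^\star\le\frac{1+\eta}2+\frac{\log|\mathcal Z|+3}{2\log M}. \tag{6}$$

*Proof of 1.* Under $\mathcal Q$, the pair $(Z,G)$ is independent of $X$ given $U$. The symbol $Y_0$ is uniform given $(U,Z,G)$ and is determined by $(X,Z,G)$. Hence $I(X;Y|U,V)=\log M=I(U;V)$. The utility equals $1$ on the support of $\mathcal Q$.

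*Proof of 2.* Take $F$, $B$ and $U$ independent. Let $A$ be the restriction of $F$ to $\mathcal Z_S$, and put $W=(F,B)$. This produces $\mathcal Q$, and $I(U;V,W)=\log M$. Since $B=Y_0-GF(Z)$,
$$I(W;Y|V)\ge I(B;Y|V,F)=\log M.$$

*Proof of 3.* The first inequality follows from $\mathbb E_{\mathcal Q}[\Phi]=1$ and $\Phi\in\{0,1\}$. For the second, we use the following consequence of data processing. If an event has probability $\beta$ under the joint law of two random variables, and probability at most $1/M$ under the product of their marginals, then
$$\text{their mutual information is at least }\beta\log M-1. \tag{7}$$

Consider any distribution in $\mathcal A$, with a variable $W$ satisfying (1). Put $\Theta=(V,W)$ and
$$L_\theta=\{\ell\in\Lambda:\ \mathbb P(J=\ell\,|\,\Theta=\theta)>1/M\}.$$
Each $L_\theta$ has at most $M$ elements. Define
$$\alpha=\mathbb E[\Phi],\qquad\beta=\mathbb P(L_\Theta\text{ captures }S),\qquad\pi=\mathbb P(J\in L_\Theta).$$

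We first bound $H(Y_0|\Theta,G)$ by the collision argument of the leftover hash lemma [13]. The map $G$ is independent of $(\Theta,B,J)$. Therefore $H(Y_0|\Theta,G)=\mathbb E[-\log\varphi(\Theta,B,J,G)]$, where
$$\varphi(\theta,b,\ell,g)=\sum_{b',\ell'}\mathbb P(B=b',J=\ell'\,|\,\theta)\,\mathbb 1(b'+g\ell'=b+g\ell)\le1.$$
If $\ell'\ne\ell$, then $G(\ell'-\ell)$ is uniform. So the average of $\varphi$ over $g$ is at most $\mathbb P(J=\ell|\theta)+1/M$, which is at most $2/M$ for $\ell\notin L_\theta$. Jensen's inequality gives
$$H(Y_0|\Theta,G)\ge(1-\pi)(\log M-1). \tag{8}$$

We now obtain
$$\begin{aligned}
(\alpha+\beta)\log M-2&\le I(K;\Theta)+I(S;\Theta) &&\text{(9)}\\
&\le I(U;\Theta) &&\text{(10)}\\
&\le I(\Theta;Y) &&\text{(11)}\\
&\le\log|\mathcal Z|+\log M-H(Y_0|\Theta,G) &&\text{(12)}\\
&\le\log|\mathcal Z|+1+\pi\log M &&\text{(13)}\\
&\le\log|\mathcal Z|+1+(1-\alpha+\beta+\eta)\log M. &&\text{(14)}
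\end{aligned}$$

- Inequality (9) applies (7) to the event $\{V=K\}$, which has probability at least $\alpha$, and to the event that $L_\Theta$ captures $S$. The second application uses scatteredness.
- Inequality (10) uses the independence of $S$ and $K$.
- Inequality (11) uses (1) and $I(W;Y|V)\le I(V,W;Y)$.
- Inequality (12) is the chain rule in the order $G,Y_0,Z$, with $I(\Theta;G)=0$.
- Inequality (13) follows from (8).
- For (14), note that $\mathbb P(S'\ne S)\le1-\alpha$. When $S'=S$ and $S$ is not captured, the probability of $J\in L_\Theta$ given $(U,X,\Theta)$ is at most $\eta$.

The terms in $\beta$ cancel, and (6) follows. ∎

## Appendix D. Construction of the constraint systems

We use two published results.

**Gap colouring** ([15], based on the PCP theorem [14]). There is a constant $c>0$ such that it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $c$ of the edges monochromatic. We call the latter graphs *far*.

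**Parallel repetition** ([16]; see also [17]). Consider a two-prover one-round game of value at most $v<1$. Its $R$-fold parallel repetition has value at most $\rho^R$, where $\rho<1$ depends only on $v$ and on the sizes of the answer alphabets.

We apply the second result to the following *colouring game*. The referee draws a uniform edge and sends each prover an independent uniform endpoint of it. Each prover returns a colour. They win if they received the same vertex and return equal colours, or if they received different vertices and return different colours.

If the first prover gives both ends of an edge $\{p,p'\}$ the same colour, the provers lose on at least one of the question pairs $(p,p)$ and $(p',p)$. So the value is at most $1-c/4$ for far graphs. We fix a corresponding rational constant $\rho\in(0,1)$.

**Lemma 3.** *Fix integers $D\ge2$ and $m\ge1$. Given a graph with $\nu$ vertices, $\nu$ large enough, and at least one edge, one can construct in time $2^{O(\nu^{3/m})}$ a constraint system and a number $M=q^k$ such that:*

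1. *$\log|\mathcal Z|+3\le(\log M)/D$;*
2. *if the graph is 3-colourable, the system is realizable;*
3. *if the graph is far, the system is $(M,2/D)$-scattered.*

*The coordination problems of App. C and App. F can be written out within the same time bound.*

The proof combines several known devices. Low-degree extensions and curves through prescribed points are used as in [14]. Soundness from the agreement of two among many queries is used as in [18]. The labels are the symbols of a multiplicity code [19]. The random permutation of colours comes from [22], and the masking step adapts an argument of [23].

### A. A list-recovery bound

The next lemma follows the differential-equation method of [20], [21]. We include a proof of the form we need.

**Lemma 4.** *Let $q$ be prime and let $t,d_0\ge1$ satisfy $td_0<q$. Let $L'\subset\mathbb F_q^t$ have fewer than $2^t$ elements. At most $q^{t+1}$ polynomials $g\in\mathbb F_q[x]$ of degree at most $d_0$ satisfy*
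$$\big(g(x),g'(x),\dots,g^{(t-1)}(x)\big)\in L'$$
*for more than $td_0$ values of $x\in\mathbb F_q$.*

*Proof.* Multilinear polynomials in $t$ variables form a space of dimension $2^t$. So some non-zero multilinear $\Psi$ vanishes on $L'$. Write $\Psi[g]=\Psi(g,g',\dots,g^{(t-1)})$. For $g$ as in the statement, $\Psi[g]$ has degree at most $td_0$ and more than $td_0$ roots, so it is zero.

We show by induction on $j\le t$ that, for a non-zero multilinear $\Psi(y_0,\dots,y_{j-1})$, the equation $\Psi[g]=0$ has at most $q+\dots+q^j$ solutions of degree at most $d_0$. For $j=0$ there are none.

Write $\Psi=\Psi_0+y_{j-1}\Psi_1$, where $\Psi_0$ and $\Psi_1$ involve only the first $j-1$ variables. If $\Psi_1=0$, apply the induction hypothesis to $\Psi_0$. Otherwise, the hypothesis bounds the number of solutions with $\Psi_1[g]=0$ by $q+\dots+q^{j-1}$.

For any other solution, $\Psi_1[g]$ is non-zero and has degree less than $q$. It is therefore non-zero at some $x_0\in\mathbb F_q$. Differentiating $\Psi[g]=0$ a total of $i\ge0$ times expresses $g^{(j-1+i)}\Psi_1[g]$ as a fixed polynomial in the derivatives of $g$ of order less than $j-1+i$. Hence $x_0$ and the $j-1$ values $g(x_0),\dots,g^{(j-2)}(x_0)$ determine all derivatives at $x_0$. Since $d_0<q$ and $q$ is prime, Taylor's formula determines $g$. There are thus at most $q^j$ such solutions.

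Finally, $q+\dots+q^t\le q^{t+1}$. ∎

### B. Definition of the system

*Parameters.* Let $h=\lceil\nu^{1/m}\rceil$ and let $q$ be a prime in $[h^2,2h^2]$. Put
$$k=D(m+2),\qquad M=q^k,\qquad t=\lceil\log(qM)\rceil+1.$$
Let $R$ be the least positive integer with
$$D^2q^{2t+2}\rho^R\le1/M, \tag{15}$$
and put $d=R+mh+tDR$. Then $t=O(\log q)$, $R=O(\log^2q)$ and $d=O(\sqrt q)$. For large $\nu$ we therefore have
$$DtdR\le q,\qquad 8D\le q. \tag{16}$$

*Grid and curves.* Identify the vertex set $\Omega$ with a subset of $\{0,\dots,h-1\}^m\subset\mathbb F_q^m$. The *grid* is $\mathcal G=[R]\times\Omega\subset\mathbb F_q^{m+1}$. For $p=(p_1,\dots,p_R)\in\Omega^R$, interpolation gives a curve
$$\gamma_p(x)=\big(x,\gamma_{p,1}(x),\dots,\gamma_{p,m}(x)\big),\qquad\deg\gamma_{p,i}<R,$$
with $\gamma_p(r)=(r,p_r)$ for all $r\in[R]$.

*Positions and labels.* Let $\mathcal Z=[D]\times\mathbb F_q^{m+1}$ and
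$$\Lambda=\mathbb F_q[\xi_0,\dots,\xi_m]\big/(\xi_0,\dots,\xi_m)^t.$$
Let $\mathcal F$ be the space of polynomials in $x_0,\dots,x_m$ of total degree at most $d$. For $f\in\mathcal F$ and $z\in\mathbb F_q^{m+1}$, let $\operatorname{jet}_zf\in\Lambda$ be the class of $f(z+\xi)$.

*Tests.* A test $s$ consists of edges $e_1,\dots,e_R$ and tuples $p^1,\dots,p^D\in\Omega^R$ such that each $p^j_r$ is an endpoint of $e_r$. Its positions are
$$\mathcal Z_s=\{(j,\gamma_{p^j}(x)):\ j\in[D],\ x\in\mathbb F_q\},$$
so $|\mathcal Z_s|=Dq$. Its *anchors* are the grid points $(r,p^j_r)$. A *pattern* assigns a value in $\{0,1,2\}\subset\mathbb F_q$ to each anchor, in such a way that distinct anchors with the same first coordinate receive different values.

*Views.* For $f\in\mathcal F$, let $\Pi_sf$ be the map $(j,z)\mapsto\operatorname{jet}_zf$ on $\mathcal Z_s$. The operator $\Pi_s$ is linear. We set
$$\mathsf A_s=\{\Pi_sf:\ f\in\mathcal F,\ \text{the values of $f$ at the anchors form a pattern}\}.$$

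For $w\in\mathcal G$, let $b_w$ be the Lagrange polynomial of the product set $[R]\times\{0,\dots,h-1\}^m$ at $w$. It has degree at most $R+mh$, equals $1$ at $w$, and vanishes on the rest of $\mathcal G$. Hence every pattern is produced by some $f\in\mathcal F$, and $\mathsf A_s$ is non-empty.

*Size.* By (16), $\log|\mathcal Z|+3\le(m+2)\log q$, which is part 1 of Lemma 3.

There are at most $(\nu^22^D)^R=2^{O(\log^3q)}$ tests, and $\dim\Lambda\le t^{m+1}$. The numbers of maps $\mathcal Z_s\to\Lambda$ and of linear maps $\Lambda\to\mathbb F_q^k$ are both at most $2^{O(q\log^{m+2}q)}$. Membership in $\mathsf A_s$ is decided by reading the constant terms at the anchors and solving a linear system with at most $q^{m+1}$ unknowns. Since $q=O(\nu^{2/m})$, all alphabets and tables can be produced in time $2^{O(\nu^{3/m})}$.

### C. Colourable graphs give realizable systems

Fix a test $s$. Let $\mathcal F_s\subset\mathcal F$ consist of the polynomials that vanish at its anchors. Let $\mathcal F_0\subset\mathcal F_s$ consist of those that vanish on the whole grid; this space does not depend on $s$.

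A view determines its pattern, because the anchors lie on the curves. Thus $\mathsf A_s$ is a disjoint union of cosets of $\Pi_s\mathcal F_s$, one for each pattern. We claim that
$$\Pi_s\mathcal F_0=\Pi_s\mathcal F_s. \tag{17}$$

Let $w=(r,\omega)$ be a grid point that is not an anchor. For each $j$, the vertices $\omega$ and $p^j_r$ differ in some coordinate $i_j$. The polynomial
$$\psi_j=x_{i_j}-\gamma_{p^j,i_j}(x_0)$$
has degree at most $R$, vanishes on the $j$-th curve, and is non-zero at $w$. Put
$$\tilde b_w=b_w\prod_{j=1}^D\big(\psi_j/\psi_j(w)\big)^t.$$
This polynomial has degree at most $d$ and agrees with $b_w$ on the grid. It vanishes to order $t$ at every point of the $D$ curves, so $\Pi_s\tilde b_w=0$.

Now let $f\in\mathcal F_s$. The polynomial $f-\sum_wf(w)\tilde b_w$, summed over the grid points that are not anchors, lies in $\mathcal F_0$. It has the same image as $f$ under $\Pi_s$. This proves (17).

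Let $\chi$ be a proper 3-colouring. Draw independently $R$ uniform permutations $\sigma_1,\dots,\sigma_R$ of the colours and a uniform $f_0\in\mathcal F_0$. Define
$$f=f_0+\sum_{(r,\omega)\in\mathcal G}\sigma_r(\chi(\omega))\,b_{(r,\omega)},\qquad F(j,z)=\operatorname{jet}_zf.$$

For each $r$, the anchors of $s$ with first coordinate $r$ correspond to one vertex or to the two ends of an edge. So the values of $f$ at the anchors form a uniformly distributed pattern. Given the permutations, (17) shows that $\Pi_sf$ is uniform on the coset of that pattern. The cosets have equal size, so the restriction of $F$ to $\mathcal Z_s$ is uniform on $\mathsf A_s$. This proves part 2.

### D. Far graphs give scattered systems

Fix $L\subset\Lambda$ with $|L|\le M$. We first attach a short list of colour tuples to every $p\in\Omega^R$.

For $x\in\mathbb F_q$ and $\ell\in L$, substitute $\xi=\gamma_p(x+\zeta)-\gamma_p(x)$ in $\ell$. The result is well defined modulo $\zeta^t$, because each coordinate of the substituted vector is divisible by $\zeta$. Its derivatives of orders $0,\dots,t-1$ at $\zeta=0$ form a vector in $\mathbb F_q^t$. Let $L'_p$ be the set of all these vectors. Then $|L'_p|\le qM<2^t$.

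For $f\in\mathcal F$, the polynomial $g=f\circ\gamma_p$ has degree at most $dR$, and
$$\operatorname{jet}_{\gamma_p(x)}f\in L\quad\Longrightarrow\quad\big(g(x),\dots,g^{(t-1)}(x)\big)\in L'_p. \tag{18}$$

Apply Lemma 4 to $L'_p$ with $d_0=dR$, as (16) permits. Let $\mathcal C_p$ be the set of tuples $(g(1),\dots,g(R))$ that lie in $\{0,1,2\}^R$ and come from the polynomials counted in that lemma. Then $|\mathcal C_p|\le q^{t+1}$, and $\mathcal C_p$ depends only on $p$ and $L$.

Suppose that $L$ captures $s$, with $\eta=2/D$, through the view $\Pi_sf$. More than $2q$ positions then carry a label in $L$. If at most one of the $D$ curves had more than $tdR$ such positions, their total would be at most $q+DtdR\le2q$. So two indices $j\ne j'$ each have more than $tdR$ such positions. By (18),
$$\big(f(r,p^j_r)\big)_{r\in[R]}\in\mathcal C_{p^j},\qquad\big(f(r,p^{j'}_r)\big)_{r\in[R]}\in\mathcal C_{p^{j'}}.$$
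Since the values of $f$ at the anchors form a pattern, these two tuples win the repeated colouring game on the questions $(p^j,p^{j'})$.

For a uniform test and fixed $j\ne j'$, the pair $(p^j,p^{j'})$ has the question distribution of the repeated game. Let $\mu$ be the probability that $\mathcal C_{p^j}\times\mathcal C_{p^{j'}}$ contains a winning pair. Let each prover answer a question $p$ with a uniform element of $\mathcal C_p$, or arbitrarily if that set is empty. They win with probability at least $\mu q^{-2t-2}$, so $\mu\le q^{2t+2}\rho^R$.

A union bound over $(j,j')$ and (15) show that $L$ captures at most a fraction $1/M$ of the tests. This proves part 3 and completes the proof of Lemma 3. ∎

## Appendix E. End of the proofs of Theorems III.1, III.4 and IV.1

*The bounds by one half.* If $\mathcal Q\in\mathcal A_{\sf f}$, then $I(U;V)\le I(X;Y|U,V)\le\mathsf C$. Lemma 1 gives $(\mathcal Q+\mathcal Q^\circ)/2\in\mathcal A$. Together with $\mathcal A\subset\mathcal A_{\sf f}$, this proves the first claim of Theorem III.4 and part 1 of Theorem IV.1.

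*The example.* Take $q=2$, a single position, $\mathcal S=\Lambda=\mathbb F_2^{2k}$, and let the only view of test $s$ be the label $s$. With $\eta=0$, a set of $M=2^k$ labels captures at most $M$ of the $M^2$ tests. The system is therefore $(M,0)$-scattered. Its coordination problem is Example III.5. Lemma 2 gives the second claim of Theorem III.4 and part 2 of Theorem IV.1.

*Hardness.* Apply Lemma 2 to the systems of Lemma 3. In all cases $\mathcal Q\in\mathcal A_{\sf f}$ and $\Phi_{\sf f}=1$. If the graph is 3-colourable, then $\mathcal Q\in\mathcal A$ and $\Phi^\star=1$. If the graph is far, then
$$\Phi^\star\le\frac12+\frac3{2D},\qquad\operatorname{dist}(\mathcal Q,\mathcal A)\ge\frac12-\frac3{2D}.$$
Choose $D$ with $3/(2D)<1/2-\delta$ for Theorem III.1, or with $3/(2D)\le\varepsilon$ for Theorem IV.1.

Suppose that an algorithm solves the problem in question in time $2^{O((\log N)^b)}$, for a constant $b\ge1$. For each fixed $m$, it then solves gap colouring in time $2^{O(\nu^{3b/m})}$; graphs of bounded size are handled by exhaustive search. Every language in NP reduces to gap colouring in polynomial time, and $m$ is arbitrary. This contradicts (H), and proves part 2 of Theorem III.1 and part 3 of Theorem IV.1. ∎

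*Proof of Remark III.2.* In the problem of App. C, take $(S',A,V)$ constant and take $B$ uniform and independent of $U$. With $W=B$, the left side of (1) equals $\log M>0$. Mix this target into $\mathcal Q$ with a small rational weight $\kappa$. By concavity, the achievable instances now satisfy (1) strictly. The distance from $\mathcal A$ changes by at most $\kappa$. The mixture remains in $\mathcal A_{\sf f}$, because the left side of (2) equals $H(Y|U,V)+H(U|V)-H(Y|X)-H(U)$, which is concave in the target. ∎

## Appendix F. Proof of Theorem V.1

Take the system of Lemma 3 with $3/D\le\varepsilon$. The source $U=S$ is a uniform test. An input is $X=(S',A)$ with $A\in\mathsf A_{S'}$. The channel outputs a uniform position $Y\in\mathcal Z_{S'}$, and the decoder plays a label $V\in\Lambda$. The utility is
$$\Phi=\mathbb 1\big(S'=S,\ Y\in\mathcal Z_{S'},\ V=A(Y)\big).$$
Under $\mathcal Q$, we have $S'=S$, the view $A$ is uniform on $\mathsf A_S$, and $V=A(Y)$.

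*Colourable graphs.* Draw independent copies $F_1,\dots,F_n$ of the realizing map and reveal them to both devices. At stage $i$, the encoder plays $S_i$ with the restriction of $F_i$ to $\mathcal Z_{S_i}$, and the decoder plays $F_i(Y_i)$. The stages are i.i.d. with law $\mathcal Q$, so the expected distance of the empirical distribution from $\mathcal Q$ tends to zero. For each $n$, some fixed value of $(F_1,\dots,F_n)$ does at least as well as the average. Hence $\mathcal Q$ is achievable with a causal decoder.

*Far graphs.* Consider any code with a non-causal decoder. Let $\tau$ be uniform on $[n]$ and independent of the other variables. Put $\Theta=(\tau,Y^{-\tau})$, where $Y^{-i}$ is $Y^n$ without its $i$-th symbol.

Given $\Theta=\theta$, the action $V_\tau$ is a function of $Y_\tau$. Let $L_\theta$ be the range of this function, so that $|L_\theta|\le|\mathcal Z|\le M$. Let $\beta$ be the probability that $L_\Theta$ captures $S_\tau$. Then
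$$\beta\log M-1\le I(S_\tau;\Theta)\le\frac1n\sum_{i=1}^nI(S_i;Y^n)\le\frac1nI(S^n;Y^n)\le\log|\mathcal Z|.$$
The first inequality uses (7) and scatteredness. The second and third use the fact that the source is i.i.d. By part 1 of Lemma 3, $\beta\le1/D$.

The utility at stage $\tau$ equals $1$ only if $S'_\tau=S_\tau$ and $A_\tau(Y_\tau)\in L_\Theta$. The channel is memoryless and has no feedback, so $Y_\tau$ is uniform on $\mathcal Z_{S'_\tau}$ given $(U^n,X^n,\Theta)$. When $S_\tau$ is not captured, the utility therefore equals $1$ with conditional probability at most $2/D$. The expected average utility is at most $\beta+2/D\le3/D\le\varepsilon$.

The running-time argument of App. E concludes the proof. ∎
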